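# The Limits of Aggregation in the Mirror Space: Fixed Maps Cannot Beat Linear Averaging, Switched Maps Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation in the mirror space (AIMS), proposed by Yang, Du, Wibisono and Baker, lets the devices of a gossip network average their models through a nonlinear mirror map. Its purpose is to lose less to weak connectivity than linear averaging does. We study how much can be gained for convex losses that are Lipschitz in the Euclidean norm.

With a fixed map, at most a constant factor can be gained. On a vertex-transitive network with $m$ devices and relaxation time $\tau$, every mirror map and every step-size schedule has loss $\Omega(m\min\{1,\sqrt{\tau/T}\})$ after $T$ rounds, in sufficiently high dimension. Switching the map breaks this barrier. On a ring with pairwise exchanges, the best fixed map needs $\Theta(m^2/\epsilon^2)$ rounds to reach per-device loss $\epsilon$. A random schedule of three power maps needs only $O(m/\epsilon^2)$ rounds. We prove that no schedule of coordinatewise means with ordinary gradient steps does better.

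## I. Introduction

In gossip-based distributed learning, each device holds one model, mixes it with its neighbors' models, and takes a step on its own data [2], [3]. Heterogeneous data pull the models apart. Linear mixing needs about $\tau$ rounds, the inverse spectral gap, to bring them back together.

Yang et al. [1] proposed to mix through a mirror map, such as a high power. For a fixed map that is uniformly convex of degree $r$, they state a loss of $O((m^{r+1}/T)^{1/r})$ and argue that a large $r$ helps when communication is scarce. Their framework also allows the map to change between rounds, but they do not analyze that case.

We show that these two cases behave very differently. Our **main contributions** are:

- **A tight lower bound for all fixed maps (Theorem 1).** The bound $\Omega(m\sqrt{\tau/T})$ holds for arbitrary step sizes and for every convex combination of the iterates. It also shows that the $\tau/\epsilon^2$ iteration bound of Duchi, Agarwal and Wainwright [2] is sharp as a product. They established the necessity of each factor separately.
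- **A faster instance of AIMS (Theorem 2).** Three power maps reach loss $O(\sqrt{m^3/T})$ on a ring where every fixed map has loss $\Omega(\min\{m,\sqrt{m^4/T}\})$. With device-specific step sizes, a similar bound holds on every network admitted in [1].
- **A matching lower bound for switching (Theorem 3).** No sequence of coordinatewise means improves the ring rate, even if it is chosen adaptively.

Section II sets up the problem and Section III gives the switching protocol. Section IV contains the results and compares them with earlier work. Section V concludes, and the longer proofs are in the Appendix.

## II. Problem Formulation and Motivation

### A. Problem Formulation

There are $m\ge2$ devices, and $\|\cdot\|$ is the Euclidean norm. An *instance* consists of convex $G$-Lipschitz functions $f_i:\mathbb R^d\to\mathbb R$, each with a chosen subgradient $\nabla f_i(w)$ at every point. We require that $F=\sum_i f_i$ has a minimizer $w^*$ with $\|w^*\|\le R$. The *loss* of $w$ is $F(w)-F(w^*)$. The origin has loss at most $mGR$.

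A *mirror map* is a bijection $h=\nabla\phi$ of $\mathbb R^d$, where $\phi$ is differentiable and strictly convex. This includes every uniformly convex map of [1]. The map is *radial* if $\phi$ depends only on $\|w\|$, as does the choice $\phi(w)=\|w\|^{p+1}/(p+1)$ of [1].

Given mixing matrices $P(t)$ and step sizes $\eta_t\ge0$, AIMS starts from $w_{i,0}=0$ and iterates

$$h_t(w_{i,t+1})=\sum_{j}P(t)_{ij}\,h_t(w_{j,t})-\eta_t\nabla f_i(w_{i,t}).\tag{1}$$

The map is *fixed* if $h_t=h$ for all $t$. In that case, [1] measures the loss at the best of the mirror averages $\bar w_t=h^{-1}(\frac1m\sum_i h(w_{i,t}))$.

Our running example is the *alternating ring*. The devices are the elements of $\mathbb Z_m$, with $m$ divisible by 8. In round $t$, device $c$ is paired with $c+1$ for every $c\equiv t \pmod 2$. The weight rule of [1] gives both partners weight $1/2$.

### B. Motivation

A high power mean is nearly a maximum, and a maximum crosses the network at one hop per round. The devices therefore agree quickly, but on the wrong value. If the map is fixed, the variables $h(w_{i,t})$ still mix linearly, so the correct value emerges no sooner.

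Switching can remove the bias. Put the values $3,4,11$ on a cycle. Let one operation replace each value by the maximum, or each by the minimum, of itself and its successor. Choose the operations as follows.

| Operations | Probability | Common result |
|---|---|---|
| max, max | $1/3$ | 11 |
| min, min | $1/3$ | 3 |
| max, min, min | $1/6$ | 4 |
| min, max, max | $1/6$ | 4 |

The result is a uniformly random input, so its expectation is the arithmetic mean. We will do the same on a cycle of any length in linear expected time.

## III. The Switching Framework

### A. Overview

The protocol uses the identity map and two shifted power maps, applied to each coordinate:

$$h_+(x)=(x+C)^p,\qquad h_-(x)=(x-C)^p.$$

Here $C=2R\sqrt T$, and $p$ is an odd integer with $p\ge 32\,mT^2\sqrt d\,\ln(1/\zeta)$, where $\zeta$ is a lower bound on the positive mixing weights. Aggregating with $h_+$ approximates a maximum, and aggregating with $h_-$ approximates a minimum.

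The coins in Algorithm 1 are shared by all devices and do not depend on the data. The whole schedule can therefore be drawn in advance.

> **Algorithm 1: Switched AIMS on the alternating ring**
>
> Set $N=\lfloor T/(2m)\rfloor$ and $\eta=R/(G\sqrt N)$. Repeat the following *phase* $N$ times.
>
> 1. Run one round of (1) with the identity map and step $\eta$.
> 2. Run one round with the identity map and step $0$.
> 3. Let the current map be $h_+$. For $j=1,\dots,m/2-1$, using step $0$:
>    - with probability $j/(j+1)$, run one round with the current map;
>    - otherwise, change the current map to the other of $h_\pm$ and run $j$ rounds.
>
> Each device returns the mean of the $N$ models it held at the starts of the phases. If $N=0$ or the schedule exceeds $T$ rounds, it returns $0$.

Algorithm 1 of [1] also permits device-specific step sizes. These allow a simpler *general-network variant*. Let $D$ be the flooding time defined below, $N=\lfloor T/(D+1)\rfloor$, and $\eta=R/(G\sqrt{2N})$. A phase begins with one identity round, in which a uniformly random device uses step $2\eta$ and the others use step $0$. A fair coin then selects $h_+$ or $h_-$ for $D$ rounds with step $0$. The output rule is unchanged.

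## IV. Analytical Results

We state the assumptions, treat fixed maps and then switched maps, and compare with earlier work. Table I lists the recurring symbols.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\tau$, $D$ | Relaxation time, flooding time |
| $\Phi(t,s)$ | $P(t-1)\cdots P(s+1)$, equal to $I$ if $t=s+1$ |
| $v_i$ | Direction of heterogeneity at device $i$ |
| $j_t$ | Piece of the hard instance used in round $t$ |
| $\Sigma_t$ | $\sum_{s<t}\eta_s$ |
| $M_j(t)$ | $\sum_{s<t,\ j_s=j}\eta_s$ |
| $H_t$ | Displacement of a device along its own $v_i$ |

### A. Assumptions

**Assumption 1 (Connectivity, as in [1]).** Each $P(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least $\zeta$. Time is divided into blocks of $B$ rounds, and the links of each block form a strongly connected graph.

The *flooding time* $D$ is the least number such that any $D$ consecutive rounds can relay a message from every device to every other. A message that has not reached everyone reaches a new device in each block, so $D\le mB$.

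**Assumption 2 (Symmetric slow mode).** There are $\lambda\in[0,1)$ and unit vectors $v_1,\dots,v_m\in\mathbb R^q$, with $q\le m$ and $\sum_i v_i=0$, such that for all $s<t$ the number

$$K(t,s)=\sum_j\Phi(t,s)_{ij}\langle v_i,v_j\rangle$$

does not depend on $i$ and is at least $\lambda^{t-s-1}$. We write $\tau=1/(1-\lambda)$.

Section IV-E verifies this for vertex-transitive networks, where $\lambda$ is the second eigenvalue, and for the alternating ring, where $\tau=\Theta(m^2)$.

### B. Proof under a Fixed Mirror Map

Rescaling the variable and the losses only rescales the maps and the steps. In all lower bounds we may therefore take $G=\sqrt2$ and $R=1$.

In our instance, every useful step also pushes each device along its own direction $v_i$. A device that has been pushed too far sees only a useless gradient until the network pulls it back.

**Definition 1 (Hard instance).** Fix an integer $L\ge1$ and unit vectors $v_i\in\mathbb R^q$ with zero sum. Put

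$$W=\lceil T/L\rceil,\qquad k=200W,\qquad \varepsilon=(8k)^{-1/2},$$

and choose $\theta\in[\frac1{32k^2},\frac1{16k^2}]$. Let $a_0=1/k$ and $a_1=\dots=a_k=1$. Take $g_0,\dots,g_k\in\mathbb R^{k+1}$ with

$$\langle g_j,g_l\rangle=a_j\mathbf 1_{j=l}+\theta(j+l)-\frac1{4k}.\tag{2}$$

Set $b_{i,0}=(g_0,0)$ and $b_{i,j}=(g_j,-v_i)$ for $j\ge1$. For $w=(x,y)\in\mathbb R^{k+1}\times\mathbb R^q$, define

$$f_i(w)=\max\Big\{\max_{0\le j\le k}\langle b_{i,j},w\rangle,\ -\varepsilon-\langle v_i,y\rangle\Big\}.$$

We call the last piece the *floor*. The chosen subgradient is that of the first maximal piece, with the floor ordered last.

**Lemma 1.** *The vectors $g_j$ exist, and Definition 1 gives an instance with $G=\sqrt2$ and $R=1$. Every $(x,y)$ with $\langle g_k,x\rangle\ge0$ has loss at least*

$$m\varepsilon\ge\frac{mGR}{80}\min\{1,\sqrt{L/T}\}.$$

*Proof.* Let $\Gamma$ be the matrix on the right of (2), and write $|c|_a^2=\sum_j a_jc_j^2$. By Cauchy–Schwarz, $(\sum c_j)^2\le2k|c|_a^2$ and $(\sum jc_j)^2\le k^3|c|_a^2$. Hence

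$$c^\top\Gamma c\ge\Big(1-\frac{\sqrt2}8-\frac12\Big)|c|_a^2\ge\frac14|c|_a^2\ge\varepsilon^2\Big(\sum_jc_j\Big)^2.$$

So $\Gamma$ is a Gram matrix. Its diagonal entries are at most 1, which gives $\|b_{i,j}\|\le\sqrt2$.

The display also shows that the least-norm point $g$ of $\operatorname{conv}\{g_j\}$ has $\|g\|\ge\varepsilon$. Thus $x^*=-g/\|g\|$ satisfies $\langle g_j,x^*\rangle\le-\varepsilon$ for all $j$, and $F(x^*,0)=-m\varepsilon$. Since $\sum_i v_i=0$,

$$F(x,y)\ge m\max\{\langle g_k,x\rangle,-\varepsilon\}.$$

Therefore $(x^*,0)$ is a minimizer, and the stated points have loss at least $m\varepsilon$. Finally, $W\le2\max\{1,T/L\}$. ∎

**Definition 2 (Lockstep run).** Consider indices $j_t\in\{0,\dots,k\}$ for $t<T$ and points $z_{i,t}=(x_t,y_{i,t})$ for $t\le T$, where $x_t=-\sum_jM_j(t)g_j$. Call round $t$ *useful* if $j_t\ne0$. These data form a *lockstep run* if two conditions hold.

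1. The number $H_t=\langle v_i,y_{i,t}\rangle$ does not depend on $i$, and
$$H_t\ge\frac12\sum\{\eta_s:\ t-L\le s<t,\ s\text{ useful}\}.\tag{3}$$
2. The index $j_t$ is the first minimizer of the scores
$$S_0(t)=M_0(t)/k,\qquad S_j(t)=M_j(t)+\theta j\Sigma_t+H_t\quad(j\ge1).$$

The scores rank the linear pieces, because (2) gives

$$\langle b_{i,j},z_{i,t}\rangle=-S_j(t)+\Big(\frac{\Sigma_t}{4k}-\theta\sum_l lM_l(t)\Big).\tag{4}$$

**Lemma 2 (Stalling).** *For any step sizes, a lockstep run satisfies $\langle g_k,x_t\rangle\ge\Sigma_t/(8k)$ for all $t\le T$. Moreover, $\nabla f_i(\alpha z_{i,t})=b_{i,j_t}$ for all $\alpha>0$ and $t<T$.*

*Proof.* We first show that piece $k$ is never used. Suppose $j_t=k$. Then $\Sigma_t>0$, since otherwise $j_t=0$. From $S_k(t)\le S_j(t)$ we get

$$M_j(t)\ge\theta(k-j)\Sigma_t\qquad(1\le j<k).\tag{5}$$

Split the rounds before $t$ into at most $W$ intervals of length at most $L$. In each interval, mark the last useful round, if there is one. A marked round $s$ satisfies

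$$H_s\le S_{j_s}(s)\le S_0(s)\le\Sigma_t/k.$$

By (3), the other useful rounds of its interval have total step size at most $2\Sigma_t/k$. All unmarked useful rounds therefore have total step size at most $2W\Sigma_t/k=0.01\,\Sigma_t$.

At least $k-1-W\ge0.99k$ indices in $\{1,\dots,k-1\}$ occur in no marked round. By (5), their total step size is at least

$$\theta\Sigma_t(0.99k)^2/2>0.015\,\Sigma_t,$$

a contradiction.

So $M_k(t)=0$ for all $t\le T$, and (2) gives $\langle g_k,x_t\rangle\ge(\frac1{4k}-2\theta k)\Sigma_t\ge\Sigma_t/(8k)$. At $\alpha z_{i,t}$, piece $k$ therefore lies strictly above the floor. The last assertion follows from (4). ∎

Lemma 2 is enough for radial maps. To reach all maps, we show that every mirror map is almost radial on some subspace, at any prescribed finite set of radii. Let $\Pi_V$ denote orthogonal projection onto $V$.

**Lemma 3 (Radial subspace).** *For all $n,N$ and $\delta>0$ there is $d_1(n,N,\delta)$ with the following property. Let $d\ge d_1$, and let $\varphi:\mathbb R^d\to\mathbb R$ be convex and differentiable, zero at the origin and positive elsewhere. For any $N$ positive radii, there is an $n$-dimensional subspace $V$ such that every $z\in V$ whose norm is one of these radii satisfies*

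$$\Pi_V\nabla\varphi(z)=\alpha(z+u)\quad\text{for some }\alpha>0\text{ and }\|u\|\le\delta\|z\|.$$

*Proof.* See Appendix A. ∎

**Theorem 1 (Fixed maps).** *Let Assumptions 1 and 2 hold, and let $\mathcal S$ be a finite set of step-size schedules. There is $d_0=d_0(m,T,|\mathcal S|)$ such that, for every $d\ge d_0$ and every fixed mirror map on $\mathbb R^d$, some instance has the following property. Under each schedule in $\mathcal S$, every convex combination of the points $w_{i,t}$ and $\bar w_t$, $t\le T$, has loss at least*

$$\frac{mGR}{120}\min\Big\{1,\sqrt{\frac\tau T}\Big\}.$$

*For radial maps, dimension $200\lceil2T/\tau\rceil+q+1$ suffices, and one instance works for all radial maps and all schedules, including adaptive ones.*

*Proof.* See Appendix B. ∎

The dimension $d_0$ does not depend on the map or on the values of the steps. Allowing a set of schedules shows that drawing the steps at random from a finite set does not help.

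**Corollary 1.** *Suppose also that, in operator norm,*

$$\sum_{s<t}\big\|\Phi(t,s)-\tfrac1m\mathbf 1\mathbf 1^\top\big\|\le2\tau\quad\text{for all }t.\tag{6}$$

*Then the best dimension-free guarantee over all fixed maps and schedules is $\Theta(mGR\min\{1,\sqrt{\tau/T}\})$. Linear aggregation with a constant step attains it.*

*Proof.* The lower bound is Theorem 1. The upper bound is standard and is recalled in Appendix C. ∎

### C. Proof under Switched Mirror Maps

For a sequence $(u_a)_{a\in\mathbb Z_n}$, the operation *max* replaces every $u_a$ by $\max(u_a,u_{a+1})$. The operation *min* is defined likewise.

**Lemma 4 (Sampling by maxima and minima).** *Let the current operation initially be max. In stage $j=1,\dots,n-1$, with probability $j/(j+1)$, apply the current operation once. Otherwise change the operation and apply it $j$ times. Then the final sequence is constant, and its value is distributed as a uniformly random entry of the initial sequence. The number of operations has mean at most $2(n-1)$ and variance at most $n^2/2$.*

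*Proof.* Fix a threshold, and let $A$ be the set of positions whose value exceeds it. Max extends every maximal arc of $A$ by one position. Min does the same to the complement of $A$. Let $X$ be whichever of these two sets the current operation extends. Call $X$ *trivial* if it is empty or all of $\mathbb Z_n$. Once $X$ is trivial, $A$ never changes again.

We claim that before stage $j$, either $X$ is trivial or all its maximal arcs have length at least $j$. This is clear for $j=1$. Suppose it holds before stage $j$, and $X$ is nontrivial with $c$ arcs.

- If the operation is kept, $X$ gains exactly $c$ positions. It becomes trivial or has arcs of length at least $j+1$.
- If the operation is changed, each arc of $X$ loses exactly $j$ positions. The complement, which is the new $X$, becomes trivial or has arcs of length at least $j+1$.

This proves the claim. It also shows that the expected change of $|A|$ in stage $j$ is

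$$\pm\Big(\frac j{j+1}\,c-\frac1{j+1}\,jc\Big)=0.$$

A nontrivial set has no arc of length $n$, so $A$ ends trivial for every threshold. Hence the final sequence is constant. Since $|A|$ is a martingale, the final value exceeds the threshold with probability equal to the initial value of $|A|/n$.

The stage lengths are independent. Stage $j$ has mean length $2j/(j+1)\le2$ and variance $j(j-1)^2/(j+1)^2\le j$. Summing gives the last assertion. ∎

**Theorem 2 (Switched maps).** *In every dimension and on every instance, each device's output has expected loss at most*

*(a) $3mGR\sqrt{m/T}$, for Algorithm 1 on the alternating ring;*

*(b) $4mGR\sqrt{D/T}$, for the general-network variant under Assumption 1.*

*Proof.* See Appendix C. ∎

Algorithm 1 uses its nonlinear maps only to aggregate. We next show that it is optimal among all such protocols. A *mean* is any symmetric function $\mathsf M:\mathbb R^2\to\mathbb R$ with $\min(a,b)\le\mathsf M(a,b)\le\max(a,b)$. On the alternating ring, let $i'$ be the current partner of $i$, and consider

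$$w_{i,t+1}=\mathsf M_t(w_{i,t},w_{i',t})-\eta_t\nabla f_i(w_{i,t}),\tag{7}$$

where $\mathsf M_t$ acts on each coordinate. Algorithm 1 has this form.

**Theorem 3 (Limit of switching).** *On the alternating ring there is an instance of dimension $O(m+T/m)$ such that, for all means $\mathsf M_t$ and all steps $\eta_t\ge0$, every convex combination of the iterates of (7) up to time $T$ has loss at least*

$$\frac{mGR}{230}\min\Big\{1,\sqrt{\frac mT}\Big\}.$$

*Proof.* See Appendix D. ∎

The instance does not depend on the means or the steps, so both may be random and adaptive.

### D. Comparison to Previous Work

**Table II: Loss divided by $mGR$, up to constants and truncation at 1**

| Work | Methods | Upper bound | Lower bound |
|---|---|---|---|
| Duchi et al. [2] | Dual averaging | $\sqrt{\tau/T}\log(Tm)$ | Constant for $T\lesssim\tau$, quadratic map |
| Yang et al. [1] | Fixed map of degree $r$ | $(m/T)^{1/r}$ times a network factor | None |
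| Scaman et al. [4] | Gossip with extra memory | $\sqrt\tau/T+1/\sqrt T$ | Matching, worst-case network |
| Theorem 1, Corollary 1 | All fixed maps and schedules | $\sqrt{\tau/T}$ | $\sqrt{\tau/T}$ |
| Theorems 2(a), 3 | Switched means, ring with $\tau\asymp m^2$ | $\sqrt{m/T}$ | $\sqrt{m/T}$ |

*The bound of [1].* The main theorem of [1] contains a network factor $1/(1-\kappa)$, which its corollaries treat as a constant. Theorem 1 shows that some such factor must remain. On the alternating ring with $T=m^2$, every fixed map has loss $\Omega(m)$, whereas $(m^{r+1}/T)^{1/r}=m^{1-1/r}$. With switching, Theorem 2(b) attains the stated $r=2$ rate on every network with bounded $B$.

*Lower bounds.* The closest result is Proposition 1 of [2]. It holds on every graph, but concerns the quadratic map and a fixed accuracy. Together with the single-device bound [13], it gives $\Omega(\tau+\epsilon^{-2})$ rounds, against our $\Omega(\tau\epsilon^{-2})$. Jakovetić et al. [6] prove an $\Omega(T^{-2/3})$ bound for linear aggregation with smooth losses on two devices.

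The bounds of [4], [5] cover methods that store and exchange additional vectors. Such methods can be faster than Algorithm 1, and faster than Theorem 1 allows, so their lower bounds cannot imply ours. Our instance builds on the maximum of linear functions in [13]. Lemma 3 builds on Dvoretzky's theorem [14] and Milman's concentration argument in its Gaussian form [15]. The added step is to prescribe the radius.

*Nonlinear consensus.* Olshevsky and Tsitsiklis [7] prove that averaging with one register and a fixed differentiable rule takes $\Omega(m^2)$ rounds on a line. They ask whether choosing among a few rules can help. Lemma 4 shows that it does on the alternating ring, for the weaker goal of agreeing on an unbiased value. Known fast protocols use momentum [8] or flood minima of private random variables [9].

Our schedule is a random walk with the excursions inside its past range removed. It is a discrete analogue of the path skeleton that Gassiat et al. [10] use for Hamilton–Jacobi equations. The size martingale resembles that of evolving sets [11]. Theorem 2(b) implements a variant of the randomized incremental method of [12].

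### E. Verification of Assumption 2

**Proposition 1.**

*(a) Let $P(t)=P$ be symmetric and invariant under a transitive group of permutations of the devices, with second largest eigenvalue $\lambda\in[0,1)$. Then Assumption 2 holds. If no eigenvalue is below $-\lambda$, then (6) holds too.*

*(b) The alternating ring satisfies Assumptions 1 and 2 and (6), with $B=2$, $\zeta=1/2$ and $\lambda=\cos(2\pi/m)$.*

*Proof.* (a) Let $\Pi$ project onto the $\lambda$-eigenspace. It commutes with the group, so $\|\Pi e_i\|$ does not depend on $i$. The vectors $v_i=\Pi e_i/\|\Pi e_i\|$ sum to zero and satisfy $\sum_jP_{ij}v_j=\lambda v_i$. Hence $K(t,s)=\lambda^{t-s-1}$. Under the extra hypothesis, the terms of (6) also equal $\lambda^{t-s-1}$.

(b) Assumption 1 is immediate. Let $v_i\in\mathbb R^2$ be the unit vector at angle $2\pi i/m$. One matching gives each pair the vector of length $\cos(\pi/m)$ pointing to its midpoint. Each later matching gives the new pairs vectors pointing to their midpoints, and multiplies the length by $\lambda$. After $n\ge1$ matchings, $K=\cos^2(\pi/m)\lambda^{n-1}\ge\lambda^n$.

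Every matching after the first acts on pair values by $u_a\mapsto(u_a+u_{a+1})/2$ on $\mathbb Z_{m/2}$. This operator has norm $\lambda$ on sequences with zero sum. The sum in (6) is therefore at most $1+\tau\le2\tau$. ∎

## V. Conclusion

On symmetric networks with Euclidean geometry, no fixed mirror map improves the dimension-free rate of linear aggregation. Switching among three power maps does: on the alternating ring it reduces the number of rounds from $\Theta(m^2/\epsilon^2)$ to $O(m/\epsilon^2)$, which is optimal for coordinatewise means.

Both lower bounds assume that all devices share the same step size in each round. For non-radial maps, the dimension in Theorem 1 comes from repeated use of Dvoretzky's theorem and is enormous. Theorem 3 does not cover gradient steps taken through time-varying nonlinear maps, and the best rate in that larger class remains open.

## Appendix

### A. Proof of Lemma 3

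We use Dvoretzky's theorem [14] in the following form. For every $n'$ and all $d$ large enough in terms of $n'$, every norm $|\cdot|$ on $\mathbb R^d$ admits an $n'$-dimensional subspace and a number $\beta>0$ such that $\beta\|z\|\le|z|\le2\beta\|z\|$ on that subspace.

It suffices to treat one radius. Indeed, the conclusion passes from $V$ to its subspaces, and the restriction of $\varphi$ to $V$ satisfies the hypotheses and has gradient $\Pi_V\nabla\varphi$. So the radii can be handled one after another. By scaling, we take the radius to be 1.

Choose $\omega\in(0,1)$ so that $c=\frac{1+\omega}{1-\omega}$ satisfies $c^6-1\le\delta^2$. For $\ell>0$, the set $\{\varphi\le\ell\}$ is compact and convex, with the origin in its interior. Let $\psi_\ell$ be its gauge, which is sublinear and positive away from 0. Convexity gives

$$\psi_{\ell'}\le\psi_\ell\le(\ell'/\ell)\,\psi_{\ell'}\qquad(\ell\le\ell').\tag{8}$$

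Let $\gamma$ denote a standard Gaussian vector of the appropriate size. Call a matrix $A$ with $d$ rows *$\Lambda$-flat* for a gauge $\psi$ if

$$\mathbb E\,\psi(A\gamma)>\Lambda\max_{\|u\|=1}\psi(Au).$$

*Step 1: flat matrices give round sections.* Suppose $A$ is $\Lambda$-flat for $\psi$, and let $\Xi$ be a standard Gaussian matrix with $n$ columns. We show that, for $\Lambda$ large in terms of $n$ and $\omega$, with probability above $1/2$,

$$1-\omega\le\frac{\psi(A\Xi a)}{\mathbb E\,\psi(A\gamma)}\le1+\omega\quad\text{for all unit }a\in\mathbb R^n.\tag{9}$$

For fixed $a$, the ratio has mean 1. By the Gaussian Poincaré inequality, its variance is at most $\Lambda^{-2}$. Chebyshev's inequality and a union bound put it within $\omega/4$ of 1 on a fixed finite $(\omega/4)$-net of the sphere, with the required probability. By sublinearity, its supremum on the sphere is then at most $\frac{1+\omega/4}{1-\omega/4}\le1+\omega$, and its infimum is at least $1-3\omega/4$. Fix such a $\Lambda$.

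*Step 2: flat matrices exist at each level.* Call $A$ *good for $\ell$* if it is $2\Lambda$-flat for both $\psi_\ell$ and $\|\cdot\|$. Apply Dvoretzky's theorem to the norm $\psi_\ell(z)+\psi_\ell(-z)$, and let $A$ embed $\mathbb R^{n'}$ isometrically onto the resulting subspace. Then

$$\mathbb E\,\psi_\ell(A\gamma)\ge\frac\beta2\,\mathbb E\|\gamma\|,\qquad\max_{\|u\|=1}\psi_\ell(Au)\le2\beta.$$

So $A$ is good once $\mathbb E\|\gamma\|>8\Lambda$. This determines $n'$ and the required dimension.

*Step 3: choosing the level.* Put $\chi(\ell,A)=\mathbb E\,\psi_\ell(A\gamma)/\mathbb E\|A\gamma\|$. Let $I_0$ be the set of levels that have a good matrix with $\chi>c$. Let $I_1$ be the set of levels that have a good matrix with $\chi<c^2$.

Both sets are open by (8), and they cover $(0,\infty)$ by Step 2. The sublevel sets of $\varphi$ shrink to the origin as $\ell\to0$ and contain any given ball for large $\ell$. So $I_0$ contains all small levels and $I_1$ contains all large ones. By connectedness, some $\ell$ lies in both. Let $A_0$ and $A_1$ be the corresponding matrices.

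For $s\in[0,1]$, form the block matrix $A^{(s)}=[(1-s)A_0,\ sA_1]$. Let $\psi$ be either $\psi_\ell$ or $\|\cdot\|$. Jensen's inequality gives

$$\mathbb E\,\psi(A^{(s)}\gamma)\ge\max\{(1-s)\,\mathbb E\,\psi(A_0\gamma),\ s\,\mathbb E\,\psi(A_1\gamma)\},$$

and sublinearity gives

$$\max_{\|u\|=1}\psi(A^{(s)}u)\le(1-s)\max_{\|u\|=1}\psi(A_0u)+s\max_{\|u\|=1}\psi(A_1u).$$

Hence every $A^{(s)}$ is $\Lambda$-flat for both gauges. By continuity, some $A=A^{(s)}$ has $\chi(\ell,A)\in[c,c^2]$.

Choose $\Xi$ so that (9) holds for both gauges, and let $V$ be the range of $A\Xi$. Then $\dim V=n$, and

$$\|z\|\le\psi_\ell(z)\le c^3\|z\|\qquad(z\in V).$$

*Step 4: the gradient is almost radial.* Let $z,z'\in V$ with $\|z\|=1$ and $\|z'\|\le c^{-3}$. Then $\varphi(z)\ge\ell\ge\varphi(z')$, so $\langle\nabla\varphi(z),z-z'\rangle\ge0$. Maximizing over $z'$ gives

$$\alpha:=\langle\nabla\varphi(z),z\rangle\ge c^{-3}\|\Pi_V\nabla\varphi(z)\|.$$

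Also $\alpha\ge\varphi(z)>0$. Writing $\Pi_V\nabla\varphi(z)=\alpha(z+u)$ with $u\perp z$, we get $\|u\|^2\le c^6-1\le\delta^2$. ∎

### B. Proof of Theorem 1

*Dual variables.* Let $\phi^*$ be the convex conjugate of $\phi$, and put $\varphi(z)=\phi^*(h(0)+z)-\phi^*(h(0))$. This function is convex and differentiable. Its gradient $h^{-1}(h(0)+z)$ vanishes exactly at $z=0$, so it satisfies the hypotheses of Lemma 3. With $z_{i,t}=h(w_{i,t})-h(0)$, update (1) becomes

$$z_{i,t+1}=\sum_jP(t)_{ij}z_{j,t}-\eta_t\nabla f_i(w_{i,t}),\qquad w_{i,t}=\nabla\varphi(z_{i,t}).\tag{10}$$

Also $\bar w_t=\nabla\varphi(\bar z_t)$, where $\bar z_t$ is the arithmetic mean of the $z_{i,t}$.

*The planned run.* Use Definition 1 with $L=\lceil\tau/2\rceil$ and the vectors $v_i$ of Assumption 2. For a given schedule, define a *planned run* by the recursion (10), with $b_{i,j_t}$ in place of the subgradient and $j_t$ the first minimizer of the scores. By induction, all devices share $x_t=-\sum_jM_j(t)g_j$, and

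$$H_t=\sum_{s<t,\ s\text{ useful}}\eta_sK(t,s).$$

Every $K(t,s)$ is nonnegative. For $s\ge t-L$, we have $K(t,s)\ge1-(L-1)/\tau\ge1/2$. So the planned run is a lockstep run. Its points, and their means $\bar z_t$, have norm at most $\sqrt2\,\Sigma_t$.

We will show that AIMS follows the planned run, and that all $w_{i,t}$ and $\bar w_t$ lie in the half-space $\langle g_k,x\rangle\ge0$. Their convex combinations then lie there too. Lemma 1 gives the theorem, since $L\ge\tau/2$ and $80\sqrt2<120$.

*Radial maps.* Here $\nabla\varphi(z)$ is a positive multiple of $z$. Lemma 2 and induction give both assertions, for any $\theta$ and any schedule. The dimension used is $k+1+q$.

*Separating the scores.* For general maps, we first rule out near-ties. Put

$$\mu=\big(100k^2|\mathcal S|\,T(k+1)^{T+2}\big)^{-1}.$$

Fix a schedule in $\mathcal S$, a time $t<T$ with $\Sigma_t>0$, an arbitrary sequence $j_0,\dots,j_{t-1}$, and indices $j\ne l$. Then $S_j(t)-S_l(t)$ is affine in $\theta$ with slope $(j-l)\Sigma_t$. It has absolute value at most $\mu\Sigma_t$ only on an interval of length at most $2\mu$.

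There are at most $|\mathcal S|T(k+1)^{T+2}$ such intervals. Their total length is less than $1/(32k^2)$, so some admissible $\theta$ avoids them all. Fix this $\theta$. In every planned run, any two scores now differ by more than $\mu\Sigma_t$ whenever $\Sigma_t>0$.

*Embedding the instance.* Apply Lemma 3 with $n=k+1+q$ and $\delta=\mu/4$. As radii, take the nonzero norms of all planned points $z_{i,t}$ and $\bar z_t$. There are at most $|\mathcal S|(m+1)(T+1)$ of them. Since $k\le200T$ and $q\le m$, the required dimension is bounded in terms of $m$, $T$ and $|\mathcal S|$.

Identify $\mathbb R^n$ isometrically with $V$, and use the losses $f_i(\Pi_Vw)$. Their subgradients lie in $V$, and $G$ and $R$ are unchanged.

Let $z$ be a planned point or mean at time $t$. If $\Sigma_t=0$, then $z=\nabla\varphi(z)=0$, and the chosen subgradient is $b_{i,0}=b_{i,j_t}$. Otherwise $z\ne0$ by Lemma 2, and

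$$\Pi_V\nabla\varphi(z)=\alpha(z+u),\qquad\alpha>0,\quad\|u\|\le\sqrt2\,\delta\Sigma_t.$$

Lemma 2 then gives

$$\langle(g_k,0),z+u\rangle\ge\Sigma_t/(8k)-\sqrt2\,\delta\Sigma_t>0.$$

So the point lies in the required half-space, and the floor is inactive there.

If $z=z_{i,t}$ with $t<T$, adding $u$ changes each $\langle b_{i,j},z\rangle$ by at most $2\delta\Sigma_t=\mu\Sigma_t/2$. By (4) and the choice of $\theta$, piece $j_t$ remains the unique maximum. Induction on $t$ shows that AIMS follows the planned run. ∎

### C. Proofs of Corollary 1 and Theorem 2

Both upper bounds use the usual subgradient estimate.

**Claim 1.** *Let $x_0=0$ and $x_{e+1}=x_e-\eta\hat\xi_e$ for $e<N$. Suppose that there are points $w_i^e$, determined by the past, with $\frac1m\sum_i\|w_i^e-x_e\|\le\delta$. Suppose also that, conditionally on the past,*

$$\mathbb E\,\hat\xi_e=\frac1m\sum_i\nabla f_i(w_i^e),\qquad\mathbb E\|\hat\xi_e\|^2\le\hat G^2.$$

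*Then $\bar x=\frac1N\sum_{e<N}x_e$ has expected loss at most*

$$m\Big(\frac{R^2}{2\eta N}+\frac{\eta\hat G^2}2+2G\delta\Big).$$

*Proof.* Convexity and the Lipschitz bound give

$$f_i(x_e)-f_i(w^*)\le\langle\nabla f_i(w_i^e),x_e-w^*\rangle+2G\|w_i^e-x_e\|.$$

Also

$$2\eta\langle\hat\xi_e,x_e-w^*\rangle=\|x_e-w^*\|^2-\|x_{e+1}-w^*\|^2+\eta^2\|\hat\xi_e\|^2.$$

Take expectations, sum over $i$ and $e$, and apply Jensen's inequality. ∎

*Upper bound in Corollary 1.* Under linear aggregation with a constant step $\eta$, (6) bounds the root mean square of $\|w_{i,t}-\bar w_t\|$ by $2\eta G\tau$. Apply Claim 1 to $x_t=\bar w_t$, with $N=T$, $\hat G=G$ and $\eta=R/(3G\sqrt{\tau T})$. The loss is at most $3mGR\sqrt{\tau/T}$. The origin gives the alternative bound $mGR$. ∎

*Proof of Theorem 2.* If $N=0$, the stated bounds exceed $mGR$. Assume $N\ge1$, and at first let all $N$ phases run to completion. In either protocol this takes at most $mT$ rounds.

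*Power means are close to extrema.* Aggregation never increases the largest absolute coordinate, and each phase increases it by at most $2\eta G$. So all coordinates stay in $[-C,C]$. For numbers $u_j\in[0,2C]$ and weights $\pi_j\ge\zeta$ summing to one,

$$\zeta^{1/p}\max_ju_j\le\Big(\sum_j\pi_ju_j^p\Big)^{1/p}\le\max_ju_j.$$

A round with $h_+$ or $h_-$ therefore differs from the exact maximum or minimum by at most $2C\ln(1/\zeta)/p$ in each coordinate.

Define an *ideal run* that uses exact maxima and minima, but the same subgradient vectors as the true run. Maxima, minima and linear averages are nonexpansive in the supremum norm. So at all times, each true model is within Euclidean distance

$$\sqrt d\cdot mT\cdot\frac{2C\ln(1/\zeta)}p\le\delta:=\frac R{8\sqrt T}$$

of its ideal counterpart.

Suppose the ideal run starts phase $e$ with all devices at $x_e$. Let $\xi_i$ be the subgradients used in that phase. They are determined by the earlier coins.

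*One phase in (a).* After two rounds, each of the $m/2$ current pairs $\{i,i'\}$ holds $x_e-\eta(\xi_i+\xi_{i'})/2$. Each later matching joins members of two adjacent pairs. In every coordinate, the remaining rounds thus perform the procedure of Lemma 4 with $n=m/2$.

The phase ends with all devices at a common point $x_e-\eta\hat\xi_e$. Each coordinate of $\hat\xi_e$ is distributed as that coordinate of a uniformly random pair average. Both the mean and the expected squared norm depend only on these marginal laws. Hence

$$\mathbb E\,\hat\xi_e=\frac1m\sum_i\xi_i,\qquad\mathbb E\|\hat\xi_e\|^2\le G^2.$$

*One phase in (b).* Let $I$ be the chosen device. After flooding, all devices hold $x_e-\eta\hat\xi_e$. Here $\hat\xi_e$ is the coordinatewise $2\min(\xi_I,0)$ or $2\max(\xi_I,0)$, with equal probability. Hence

$$\mathbb E\,\hat\xi_e=\frac1m\sum_i\xi_i,\qquad\mathbb E\|\hat\xi_e\|^2\le2G^2.$$

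*Summing over phases.* Each device's output is within $\delta$ of $\bar x$, and $\delta\le R/(8\sqrt N)$. By Claim 1, its expected loss is at most $(1+\frac38)mGR/\sqrt N$ in (a), and at most $(\sqrt2+\frac38)mGR/\sqrt N$ in (b). Since $N\ge T/(4D)$ in (b), that part is proved.

In (a), Lemma 4 shows that the length of a phase has mean at most $m$ and variance at most $m^2/8$. By Chebyshev's inequality, the schedule exceeds $T\ge2mN$ rounds with probability at most $1/(8N)$. Returning the origin on this event adds at most $mGR/(8N)$ to the expected loss. The total is at most $\frac32mGR/\sqrt N$, and $N\ge T/(4m)$. ∎

### D. Proof of Theorem 3

Index the edge $\{c,c+1\}$ by $c\in\mathbb Z_m$. Let $\sigma_c(i)=1$ if $i\in\{c-m/4+1,\dots,c+m/4\}$, and $\sigma_c(i)=-1$ otherwise. Use Definition 1 with

$$L=m/8,\qquad v_i=m^{-1/2}(\sigma_c(i))_{c\in\mathbb Z_m}.$$

These are unit vectors with zero sum.

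Consider (7) with $b_{i,j_t}$ in place of the subgradient, for any common sequence $j_t$. A mean of two equal numbers is that number, so all devices share $x_t=-\sum_jM_j(t)g_j$. The other coordinates follow

$$y_{i,t+1}=\mathsf M_t(y_{i,t},y_{i',t})+\eta_t\mathbf 1_{j_t\ne0}\,v_i.$$

We verify condition 1 of Definition 2. Write $y_{i,t}[c]$ for coordinate $c$.

*Symmetry.* The reflection $i\mapsto2a+1-i$ preserves both matchings and sends edge $c$ to edge $2a-c$. Also $\sigma_{2a-c}(2a+1-i)=\sigma_c(i)$. By induction,

$$y_{2a+1-i,\,t}[2a-c]=y_{i,t}[c].$$

Taking $a=i$ shows that $\langle v_i,y_{i,t}\rangle$ is the same at $i$ and $i+1$. It therefore has a common value $H_t$. Taking $a=c$ shows that $y_{i,t}[c]$ depends only on the distance from $i$ to edge $c$, which ranges over $0,\dots,m/2-1$.

*Monotonicity.* The value $y_{i,t}[c]$ is nonincreasing in this distance. Indeed, partners are at equal or consecutive distances. Replacing disjoint pairs of consecutive terms of a nonincreasing sequence by common intermediate values keeps it nonincreasing. Adding a nonnegative multiple of $\sigma_c$ does too.

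*Persistence.* Fix $t$ and $c$. Let $t_0=\max(t-L,0)$, and let $Q$ be the total step size of the useful rounds in $[t_0,t)$. By monotonicity, there is a number $\beta$ such that $y_{i,t_0}[c]\ge\beta$ where $\sigma_c(i)=1$, and $y_{i,t_0}[c]\le\beta$ where $\sigma_c(i)=-1$.

There are $m/4$ devices at distance less than $m/8$ from edge $c$. For each of them, all devices within $L$ hops have $\sigma_c=1$. Since a mean lies between its arguments, induction over the rounds in $[t_0,t)$ gives

$$y_{i,t}[c]\ge\beta+Q/\sqrt m.$$

In the same way, the antipodal device satisfies $y_{i+m/2,\,t}[c]\le\beta-Q/\sqrt m$.

Pair every device having $\sigma_c=1$ with its antipode. By monotonicity, each pair contributes a nonnegative amount to $\sum_i\sigma_c(i)y_{i,t}[c]$. The $m/4$ pairs just considered contribute at least $2Q/\sqrt m$ each. Therefore

$$H_t=\frac1m\sum_i\langle v_i,y_{i,t}\rangle=m^{-3/2}\sum_c\sum_i\sigma_c(i)\,y_{i,t}[c]\ge\frac Q2,$$

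which is (3).

Choosing each $j_t$ as the first minimizer of the scores now gives a lockstep run. By Lemma 2, it is the true run of (7), and all its points satisfy $\langle g_k,x\rangle\ge0$. Lemma 1 gives the stated bound, since $80\sqrt8<230$. The dimension is $k+1+m=O(m+T/m)$. ∎
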